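# BREAKING THE SYMMETRY IN THE EVALUATION OF CLARKE'S GENERALIZED GRADIENT FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

We consider optimization of a variational inequality in $\mathbb R^n$ with a symmetric positive definite matrix, linearly independent binding constraints, and smooth data with a finite symmetry group. Each choice of semi-active constraints gives a candidate for a Clarke subgradient, and Roubíček advised using only the choices that preserve the symmetry. We ask how far the symmetry may be broken when the load is generic among the equivariant ones. Let $\mu$ be the least number of dimensions of the control space moved by a nontrivial symmetry of the current control. If the symmetries of that control form a group of prime order $p$, every choice splitting at most $\mu/(p-1)$ orbits of constraints gives a subgradient, and this bound is sharp. For an abelian group one may split a number of orbits proportional to $\mu$, and for any finite group a number proportional to a positive power of $\mu$, with constants depending on the order of the group. These subgradients can be invisible to directional derivatives.

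## 1. FORMULATION OF THE PROBLEM AND EARLIER RESULTS

This paper concerns the adjoint method for optimization problems whose state solves a finite-dimensional variational inequality with a symmetry. We keep the setting and most of the notation of T. Roubíček [12].

Let $U=\mathbb R^m$ be the space of controls, $I_K$ a finite set, and
$$K=\{x\in\mathbb R^n;\ \langle b_i,x\rangle\ge c_i\ \text{ for all } i\in I_K\}\neq\emptyset .$$
The state $x(u)\in K$ is defined by
$$\langle A(u)x(u)-f(u),\,y-x(u)\rangle\ge0\quad\text{for all }y\in K. \tag{$\mathrm P_u$}$$
Throughout, $A$ and the load $f$ are $C^1$-mappings, $A(u)$ is symmetric positive definite, and at each point of $K$ the vectors $b_i$ of the binding constraints are linearly independent. The state and the multipliers are then locally Lipschitz in $u$, and they are uniquely determined by
$$A(u)x-f(u)=\sum_i\lambda_ib_i,\qquad \lambda_i\ge0,\qquad r_i=\langle b_i,x\rangle-c_i\ge0,\qquad \lambda_ir_i=0. \tag{1}$$
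Given a $C^1$ cost $j$, we want to minimize $J(u)=j(u,x(u))$. A bundle algorithm needs an element of Clarke's generalized gradient $\partial J(u)$ at each iterate.

Let $I_a(u)=\{i;\lambda_i>0\}$ and $I_0(u)=\{i;\lambda_i=r_i=0\}$ be the strongly active and the semi-active indices, and put
$$\mathscr I(u)=\{I;\ I_a(u)\subset I\subset I_a(u)\cup I_0(u)\}.$$
Let $x_I(v)$ solve $(\mathrm P_v)$ with $K$ replaced by $\{x;\langle b_i,x\rangle=c_i,\ i\in I\}$, and let $J_I(v)=j(v,x_I(v))$. One adjoint equation gives $\mathrm DJ_I(u)$. We call the choice $I\in\mathscr I(u)$ *correct at $u$* if $\mathrm DJ_I(u)\in\partial J(u)$ for every $C^1$ cost $j$. If all choices are correct, then
$$\partial J(u)=\operatorname{co}\{\mathrm DJ_I(u);\ I\in\mathscr I(u)\}, \tag{2}$$
because the inclusion "$\subset$" holds for any continuous selection of $C^1$-functions [13; Proposition 4.3.1].

Incorrect choices exist [8]. Roubíček [12] excluded them, at all controls at once, by a condition called Ψ-transversality, and he proved it generic for sufficiently smooth data. In [12; Remark 3.2] he observed that a problem with a symmetry is not covered, and he prescribed, without proof, that $I$ should then preserve the symmetry. We ask whether this rule is sufficient, and to what extent it is necessary.

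Let a finite group $G$ act orthogonally on $U$ and on $\mathbb R^n$, and let it permute $I_K$. We always assume
$$b_{gi}=gb_i,\qquad c_{gi}=c_i,\qquad A(gu)=gA(u)g^{-1},\qquad f(gu)=gf(u). \tag{3}$$
Nothing is required of $j$. By uniqueness in (1), the stabilizer $H=G_u$ of a control preserves $I_a(u)$ and $I_0(u)$. We say that $I$ *splits* an $H$-orbit if it contains some but not all of its elements. For $H\ne\{1\}$ we put
$$\mu(H)=\min_{g\in H,\ g\ne1}\operatorname{rank}(g-\mathrm{id}_U).$$
We write $V^H$ for the fixed subspace of a representation $V$.

Our answer is as follows. Let $A$ be $C^\infty$ and let $f$ be generic among the equivariant loads. Then, at every control $u$, with $H=G_u$ and $h=|H|$, a choice splitting $k$ orbits is correct in each of these cases:

i) $k=0$, which is Roubíček's rule;

ii) $h$ is prime and $\mu(H)\ge k(h-1)$;

iii) $H$ is abelian and $\mu(H)\ge kh(2h)^{\log_2h}$;

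iv) $H$ is arbitrary and $\mu(H)\ge(4h^2k)^{h^{h-1}}$.

Conversely, for every action of $G\ne\{1\}$ and every $k$ with $\mu(G)<k\le\dim U^G$, there is a problem in which splitting $k$ orbits fails for an open set of loads. Thus $\mu$ governs how far the symmetry may be broken. The bound ii) is sharp, and it becomes false for the cyclic group of order four because of the Hopf map. For a single mirror symmetry, (2) holds generically for all problems exactly when there are at least as many antisymmetric controls as symmetric ones.

The known ways of securing a subgradient use first derivatives at $u$. This applies to Ψ-transversality, to the sufficient conditions of Outrata, Kočvara and Zowe [10], and to the lexicographic derivatives of Stechlinski, Khan and Barton [14], which need no genericity but require additional quadratic programs. All of them certify elements of the generalized gradient of the directional derivative $J'(u;\cdot)$. Under symmetry this set can be smaller than $\partial J(u)$ in a way that survives perturbation, and our results reach the missing elements (Remark 2.1). Gfrerer, Kočvara and Outrata [7] instead run the bundle method with pseudosubgradients and accept a weaker notion of stationarity. Josz [9] studies the relation of subgradients to orbits for general invariant functions.

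The zeros of generic equivariant mappings are the subject of the theory of Bierstone [2] and Field [6], from which we take transversality on the fixed subspaces. We need in addition that a certain equivariant mapping is open at each of its symmetric zeros, although its derivative may be forced to be singular there. We obtain this from theorems of Borsuk–Ulam type. For continuous mappings such theorems are confined to $p$-groups [1], so in case iv) we work with Taylor polynomials and adapt an idea of Dol'nikov and Karasev [5].

Section 2 proves i) and ii) under a transversality condition. Section 3 shows that this condition is generic and proves iii) and iv). Section 4 contains the counterexamples.

## 2. $G$-TRANSVERSALITY AND CORRECT CHOICES

The idea is best seen for $A=\mathrm{id}$ and $K=\mathbb R^n_+$, where $x_i=\max(f_i,0)$. If $f(u)=0$, all indices are semi-active, and all choices are correct as soon as $f$ takes every sign pattern near $u$. In [12] this comes from the surjectivity of $\mathrm Df(u)$. Now $\mathrm Df(u)$ commutes with $H$, and Schur's lemma may forbid surjectivity however large $m$ is. But it is enough that $u$ be a limit of zeros of $f$ with a surjective derivative, and nothing forbids surjectivity at a zero without symmetry. We therefore look for such zeros.

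A vector is *free* if its stabilizer is trivial. A zero of a mapping is *regular* if the derivative there is surjective. A mapping is *open at* its zero $u$ if it takes every neighbourhood of $u$ onto a neighbourhood of $0$. This holds whenever every neighbourhood of $u$ contains a regular zero. We shall often use that $G_v\subset G_u$ for $v$ near $u$.

**Definition 2.1.** Let $H$ be a subgroup of $G$. A pair $(P,X)$ of disjoint $H$-invariant subsets of $I_K$ is *$H$-admissible* if the vectors $b_i$, $i\in P\cup X$, are linearly independent. For such a pair we put $W=\mathbb R^X$ and
$$\Psi(v)=B_Xx_P(v)-c_X\in W,$$
where $B_X$ has the rows $b_i$ and $c_X$ has the entries $c_i$, $i\in X$.

Let the columns of $Z$ form a basis of $\{b_i;i\in P\}^\perp$. Adding $w$ to the load changes $x_P(v)$ by $S(v)w$, where $S=Z(Z^{\mathrm T}AZ)^{-1}Z^{\mathrm T}$. The matrix $M=B_XSB_X^{\mathrm T}$ is positive definite by admissibility, and
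$$\text{adding }B_X^{\mathrm T}\lambda\text{ to }f(v)\text{ adds }M(v)\lambda\text{ to }\Psi(v). \tag{4}$$
The group $H$ permutes the coordinates of $W$. By (3), $\Psi(gv)=g\Psi(v)$ and $M(gv)=gM(v)g^{-1}$ for $g\in H$.

**Definition 2.2.** The load $f$ is *$G$-transversal* if the following holds for every $u$, with $H=G_u$: for every $H$-admissible pair with $\Psi(u)=0$, the derivative $\mathrm D\Psi(u)$ maps $U^H$ onto $W^H$.

In particular, for a $G$-transversal load every free zero of $\Psi$ is regular.

Two simple facts will be used. If $I_0(v)=\emptyset$, then $J=J_{I_a(v)}$ near $v$, so $I_a(v)$ is correct at $v$. If $I$ is correct along a sequence tending to $u$, then it is correct at $u$, because $\mathrm DJ_I$ is continuous and $\partial J$ has a closed graph.

**Lemma 2.1.** Let $H=G_u$, $P=I_a(u)$, $X=I_0(u)$, and $I\in\mathscr I(u)$.

i) If $\Psi$ is open at $u$, then $I$ is correct at $u$.

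ii) Let $f$ be $G$-transversal, and let $Y$ be the union of the orbits split by $I$. Then $u$ is a limit of controls $u'$ with $G_{u'}=H$, $I_a(u')=I\setminus Y$ and $I_0(u')=Y$.

*Proof.* Suppose that $v$ is near $u$ and that small vectors $\lambda,r\in W$ satisfy
$$\Psi(v)+M(v)\lambda=r,\qquad\lambda\ge0,\quad r\ge0,\quad\langle\lambda,r\rangle=0.$$
By (4), the point $x_P(v)+S(v)B_X^{\mathrm T}\lambda$ has the multipliers $\lambda$ and the residuals $r$ on $X$. Its multipliers on $P$ and its residuals outside $P\cup X$ are positive by continuity. So it satisfies (1), and
$$I_a(v)=P\cup\{i\in X;\lambda_i>0\},\qquad I_0(v)=\{i\in X;\lambda_i=r_i=0\}. \tag{5}$$

i) For $z\in W$, let $z'$ keep the components in $I\cap X$ and be zero elsewhere, and let $z''=z-z'$. The linear mapping $T(v)z=z''-M(v)z'$ is invertible, since the principal submatrices of $M(v)$ are. Put $w=T(u)\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. By openness there are $v\to u$ and $t\downarrow0$ with $\Psi(v)=tw$. The vectors $z=tT(v)^{-1}w$ tend to zero and are eventually positive. Formula (5) with $\lambda=z'$ and $r=z''$ gives $I_a(v)=I$ and $I_0(v)=\emptyset$. Hence $I$ is correct at $u$.

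ii) Let $\lambda^0,r^0\in W^H$ be the indicator vectors of $(I\cap X)\setminus Y$ and $X\setminus(I\cup Y)$. The mapping
$$(v,t)\mapsto\Psi(v)+tM(v)\lambda^0-tr^0$$
takes $U^H\times\mathbb R$ into $W^H$ and vanishes at $(u,0)$. Its partial derivative in $v$ is surjective there. By the implicit function theorem it has zeros $(u',t)$ with $t\downarrow0$ and $u'\to u$. Now apply (5). □

We shall use the following form of Borsuk's theorem (see [4]). If a group of prime order acts freely on the unit spheres of two representations of the same dimension, then every continuous equivariant mapping between these spheres has nonzero degree.

**Theorem 2.1.** Let $f$ be $G$-transversal, $u\in U$, and $H=G_u$.

i) $I_0(u)$ consists of at most $\dim U^H$ orbits, and every $H$-invariant $I\in\mathscr I(u)$ is correct at $u$.

ii) If $H$ has prime order $p$, then every $I\in\mathscr I(u)$ that splits at most $\mu(H)/(p-1)$ orbits is correct at $u$.

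*Proof.* i) The number of orbits is $\dim W^H$, and $W^H$ is a linear image of $U^H$. The second assertion follows from Lemma 2.1 ii) with $Y=\emptyset$.

ii) Let $I$ split $k\ge1$ orbits. By Lemma 2.1 ii) we may assume that $X=I_0(u)$ consists of just these orbits, each of which has $p$ elements. By Lemma 2.1 i) it suffices to show that $\Psi$, formed with $P=I_a(u)$, is open at $u$.

Write $W=W^H\oplus W_0$, so that $\dim W_0=k(p-1)$. Every $g\neq1$ generates $H$. Hence all nonzero vectors of $W_0$ and of $(U^H)^\perp$ are free for $H$, and $\dim(U^H)^\perp=\mu(H)$. The nontrivial irreducible real representations of $H$ have dimension one if $p=2$, and two otherwise. So there is an invariant subspace $V\subset(U^H)^\perp$ of dimension $k(p-1)$. Choose also a subspace $E\subset U^H$ which $\mathrm D\Psi(u)$ maps bijectively onto $W^H$.

For $e\in E$ and $z\in V$, let $a$ be the $W^H$-component of $\Psi(u+e+z)$. Then $(e,z)\mapsto(a,z)$ is an equivariant local diffeomorphism. In the new coordinates, the restriction of $\Psi$ to $u+E+V$ reads
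$$(a,z)\mapsto(a,\psi(a,z))\in W^H\oplus W_0,\qquad\psi(a,gz)=g\psi(a,z).$$

If $\psi(0,z)=0$ for arbitrarily small $z\neq0$, then $u$ is a limit of free zeros of $\Psi$. These are regular, so $\Psi$ is open at $u$.

Otherwise $0$ is an isolated zero of $\psi(0,\cdot):V\to W_0$, and its local degree is nonzero by Borsuk's theorem. Near the origin, the homotopy $(a,\psi(sa,z))$, $0\le s\le1$, vanishes only at the origin. So the restriction of $\Psi$ has an isolated zero of nonzero degree, and $\Psi$ is again open at $u$. □

**Corollary 2.1.** Let $G$ have prime order $p$, let $p\dim U^G\le m$, and let $f$ be $G$-transversal. Then (2) holds for every $u$ and every $C^1$ cost.

*Proof.* At a free control no orbit can be split. At a fixed control, a choice splits $k\le\dim U^G$ orbits, and $k(p-1)\le m-\dim U^G=\mu(G)$. □

**Remark 2.1.** The subgradients in Theorem 2.1 need not be visible at first order. Let $A=\mathrm{id}$ and $K=\mathbb R^5_+$. Let $G=\mathbb Z_5$ shift the coordinates $x_0,\dots,x_4$ and act on $U=\mathbb R\oplus\mathbb C^2$ by $(t,z)\mapsto(t,\omega z)$, where $\omega=e^{2\pi\mathrm i/5}$. Take any $G$-transversal $f$ that vanishes at some $u\in U^G$. Such loads exist: apply Theorem 3.1 below to $f(t,z)=t\mathbf 1$. Equivariance forces
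$$\mathrm Df_l(u)(t,z)=\alpha t+\operatorname{Re}(\omega^{-l}\beta(z)),\qquad l=0,\dots,4,$$
with $\beta$ complex linear, and $G$-transversality gives $\alpha\ne0$. Thus $\mathrm Df(u)$ has rank at most three, and Ψ-transversality fails.

Moreover, $\{l;\mathrm Df_l(u)v>0\}$ is a cyclic interval for every $v$. Take $j=x_0-x_1+x_2-x_3-x_4$ and $e=(1/\alpha,0)$. The coefficients of $j$ sum to at most $1$ over any cyclic interval. So every element $\xi$ of the generalized gradient of $J'(u;\cdot)$ satisfies $\xi e\le1$. For $I=\{1,3,4\}$ we have $\mathrm DJ_I(u)e=2$, and yet $\mathrm DJ_I(u)\in\partial J(u)$ by Corollary 2.1.

## 3. GENERICITY FOR AN ARBITRARY FINITE GROUP

In this section $A$ is $C^\infty$. For $1\le\ell\le\infty$, let $C^\ell_G$ be the space of equivariant $C^\ell$-loads, with locally uniform convergence of the derivatives. It is completely metrizable, and $C^\infty_G$ is dense in it. A property is *generic* if it holds on a countable intersection of open dense sets. We write $U_H=\{u;G_u=H\}$, which is an open subset of $U^H$.

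The first theorem is the standard transversality argument on the sets $U_H$ (cf. [2], [6]). We include it because it gives a finite-dimensional family of perturbations.

**Theorem 3.1.** Let $f\in C^\infty_G$, and let $\Pi$ be the space of equivariant polynomial mappings $U\to\mathbb R^n$ of degree less than $|G|$. Then $f+a$ is $G$-transversal for almost all $a\in\Pi$.

*Proof.* Let $u\in U_H$ and $w\in(\mathbb R^n)^H$. Take a polynomial $\theta$ of degree less than $|G|$ which equals $1$ at $u$ and $0$ at the other points of $Gu$. Then $a(v)=|H|^{-1}\sum_{g\in G}\theta(g^{-1}v)\,gw$ belongs to $\Pi$, and $a(u)=w$.

For an $H$-admissible pair we may take $w=B_X^{\mathrm T}\lambda$ with any $\lambda\in W^H$. By (4), the mapping $\Psi$ of the load $f+a$, as a function of $(u,a)$, is therefore a smooth submersion $U_H\times\Pi\to W^H$. By the parametric transversality theorem, $0$ is a regular value of $\Psi:U_H\to W^H$ for almost all $a$. There are only finitely many $H,P,X$. □

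**Theorem 3.2.** Let $A$ be $C^\infty$ and $1\le\ell\le\infty$. A generic $f\in C^\ell_G$ is $G$-transversal and has the following property. Let $u\in U$, $H=G_u$, $h=|H|$, and let $I\in\mathscr I(u)$ split $k\ge1$ orbits. Then $I$ is correct at $u$ under any one of these conditions:

(a) $U$ contains $k$ copies of the regular representation of $H$;

(b) $H$ is abelian and $\mu(H)\ge kh(2h)^{\log_2h}$;

(c) $\mu(H)\ge(4h^2k)^{h^{h-1}}$.

For the proof we need free orbits on which given polynomials are constant. Dol'nikov and Karasev [5] make a polynomial invariant under a $p$-group by a topological argument, and then average it, level by level, over the group of interest. We follow this idea, but we also carry out the topological step one level at a time.

It then suffices to use Volovikov's lemma [15] in the following form. Let $p$ be prime, and let $\mathbb Z_p^s$ act freely on an $(L-2)$-connected compact polyhedron. Then every continuous equivariant mapping of this polyhedron into a real representation of dimension less than $L$ takes some point to a fixed vector.

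**Lemma 3.1.** Let a group $H$ of order $h\ge2$ act linearly on $U$, and let $\phi:U\to\mathbb R^k$ be a polynomial mapping of degree at most $d$, where $d\ge1$. Let at least $(4h^2k)^{(d+1)^d-1}$ vectors $v_i\in U$ be given. Then $\phi$ is constant on the orbit of some convex combination $\sum_i\tau_ig_iv_i$ with $g_i\in H$.

*Proof.* For a tuple $(v_1,\dots,v_s)$, expand in the real variables $t_\alpha$:
$$\phi\Big(\sum_\alpha t_\alpha g_\alpha v_\alpha\Big)=\sum_\nu t^\nu\phi_\nu(g_1,\dots,g_s).$$
Call the tuple *$e$-balanced* if $\phi_\nu$ is independent of $g_\alpha$ whenever $\nu_\alpha\le e$. Every tuple is $0$-balanced. If a single vector is $d$-balanced, then $\phi$ is constant on its orbit. We prove the following step.

*Let $1\le e\le d$ and $L=k(4h^2s)^d$. If the tuple $(v_{\alpha l})$, $\alpha\le s$, $l\le L$, is $(e-1)$-balanced, then there is an $e$-balanced tuple $(w_1,\dots,w_s)$ in which $w_\alpha$ is a convex combination of vectors $g_{\alpha l}v_{\alpha l}$, $l\le L$.*

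Choose a prime $p$ with $h\le p<2h$. Let $\Delta$ be the set of nonnegative arrays $(\tau_{l\xi})$, $l\le L$, $\xi\in\mathbb Z_p$, with sum $1$ and with at most one nonzero entry for each $l$. It is the join of $L$ copies of $\mathbb Z_p$. So $\Delta^s$ is $(L-2)$-connected, and $\mathbb Z_p^s$ acts freely on it by shifting $\xi$ in each factor. For $\tau\in\Delta^s$ put
$$y_{\alpha\xi}=\sum_l\tau_{\alpha l\xi}v_{\alpha l},\qquad\sigma_{\alpha\xi}=\sum_l\tau_{\alpha l\xi},\qquad\Phi_\tau(t)=\phi\Big(\sum_{\alpha,\xi}\sum_{g\in H}t_{\alpha\xi g}\,gy_{\alpha\xi}\Big).$$
Here $\Phi_\tau$ is a polynomial mapping in $sph$ variables. The mapping $\tau\mapsto(\Phi_\tau,\sigma)$ is continuous and $\mathbb Z_p^s$-equivariant, and its target has dimension at most $k(sph+1)^d+sp<L$. By Volovikov's lemma we can fix $\tau$ so that all $\sigma_{\alpha\xi}=1/p$ and $\Phi_\tau$ is invariant under shifts of $\xi$, separately for each $\alpha$.

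List the elements of $H$ as $\pi_0,\dots,\pi_{h-1}$, and put
$$w_\alpha=\frac ph\sum_{\xi=0}^{h-1}\pi_\xi\,y_{\alpha\xi}.$$
This is a convex combination of the required kind. Fix $\alpha$ and a vector $z=\sum_{\beta\ne\alpha}t_\beta g_\beta w_\beta$. We must show that the terms of degree at most $e$ in $t$ of $\phi(z+tgw_\alpha)$ do not depend on $g$. For $\gamma_\xi\in H$, expand
$$\phi\Big(z+\sum_{\xi=0}^{h-1}\vartheta_\xi\gamma_\xi y_{\alpha\xi}\Big)=\sum_\nu\vartheta^\nu\Theta_\nu(\gamma_0,\dots,\gamma_{h-1}).$$
Each member of the given tuple occurs in the argument with a single group element, by the definition of $\Delta$. If all $\nu_\xi<e$, then every $v_{\alpha l}$ enters $\Theta_\nu$ with an exponent less than $e$. By hypothesis, $\Theta_\nu$ is then constant.

The only other multi-indices with $|\nu|\le e$ have a single nonzero entry $\nu_\xi=e$. For these, $\Theta_\nu$ is the coefficient of $\vartheta^e$ in $\phi(z+\vartheta\gamma_\xi y_{\alpha\xi})$. By the invariance of $\Phi_\tau$, it equals $\Theta(\gamma_\xi)$ with the same function $\Theta$ for all $\xi$. We obtain $\phi(z+tgw_\alpha)$ by putting $\vartheta_\xi=pt/h$ and $\gamma_\xi=g\pi_\xi$. The terms in question then add up to $(pt/h)^e\sum_{\xi}\Theta(g\pi_\xi)$, which does not depend on $g$. This proves the step.

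Put $s_d=1$ and $s_{e-1}=s_e\,k(4h^2s_e)^d$. With $C=4h^2k$ we have $Cs_{e-1}\le(Cs_e)^{d+1}$, hence $s_0\le C^{(d+1)^d-1}$. Applying the step $d$ times to $s_0$ of the given vectors produces one $d$-balanced vector of the required form. □

**Lemma 3.2.** Let $H$ have order $h\ge2$ and satisfy (b) or (c). Then there is a compact set $\Sigma\subset U$ of vectors free for $H$ such that every polynomial mapping $\phi:U\to\mathbb R^k$ of degree less than $h$ is constant on $Hv$ for some $v\in\Sigma$.

*Proof.* Assume (c), and put $s=(4h^2k)^{h^{h-1}-1}$, so that $\mu(H)\ge sh$. An invariant subspace on which no $g\ne1$ acts trivially contains a free vector, since it is not a finite union of proper subspaces. The orbit of this vector spans at most $h$ dimensions. Passing to the orthogonal complement therefore lowers each $\operatorname{rank}(g-\mathrm{id})$ by at most $h$. In this way we find free vectors $v_1,\dots,v_s$ in mutually orthogonal invariant subspaces. The convex combinations $\sum\tau_ig_iv_i$ form a compact set of free vectors, and Lemma 3.1 applies with $d=h-1$.

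Assume (b). We use the Euler class argument which, for a circle, goes back to Gromov and Milman (see [5; §1]). Each $g\ne1$ acts nontrivially on some isotypic component of $U$ of dimension at least $\mu(H)/h$. Choose such components successively, each one reducing the kernel of the action on their sum. After $s\le\log_2h$ steps this action is faithful.

Put $N=k((2h-1)^s-1)/2$. Since $2(N+1)\le k(2h)^s\le\mu(H)/h$, each chosen component contains a copy of $\mathbb C^{N+1}$ on which $H$ acts by scalars. Let $\Sigma$ be the product of the $s$ unit spheres. The torus $(S^1)^s$ acts freely on $\Sigma$, and $H$ acts as a subgroup of this torus.

On the torus orbit of $v$, the mapping $\phi$ is a real trigonometric polynomial with frequencies $\nu\in\{1-h,\dots,h-1\}^s$. Take its Fourier coefficients for one frequency from each pair $\pm\nu\neq0$. They define a section of a sum of $N$ complex line bundles over $\Sigma/(S^1)^s=(\mathbb{CP}^N)^s$. Up to sign, the Euler class of this sum is a product of $N$ nonzero linear forms $\sum\nu_iy_i$ in the ring $\mathbb Z[y_1,\dots,y_s]/(y_1^{N+1},\dots,y_s^{N+1})$. It is nonzero, because the relations start in degree $N+1$. So the section has a zero, and $\phi$ is constant on the corresponding torus orbit. □

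*Proof of Theorem 3.2.* For fixed $H,P,X$, the condition of Definition 2.2 on a compact subset of $U_H$ is open in $C^\ell_G$. It is dense by Theorem 3.1. Since $U_H$ is a countable union of compact sets, $G$-transversality is generic.

Now fix $H$ and an $H$-admissible pair in which $X$ has $k$ orbits, and assume (a), (b) or (c). We claim the following.

*If $f\in C_G^\infty$, $u\in U_H$ and $\Psi(u)=0$, then an arbitrarily small perturbation of $f$ in $C^\infty_G$ produces a regular zero of $\Psi$ arbitrarily near $u$.*

Take a ball about $u$ that is disjoint from its images under $G\setminus H$. Let $\chi$ be a smooth radial function supported in this ball and equal to $1$ near $u$. For an $H$-equivariant polynomial mapping $q:U\to W$, add
$$\chi(v)\,B_X^{\mathrm T}M(v)^{-1}q(v-u)$$
to $f$ on the ball, and extend this change to the images of the ball by equivariance. By (4), $\Psi(v)$ becomes $\Psi(v)+q(v-u)$ near $u$. The new load tends to $f$ when $q\to0$ with bounded degree.

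In case (a), $W$ is a quotient of $k$ copies of the regular representation. So there is an equivariant linear surjection $\Lambda:U\to W$. With $q=t\Lambda$, the point $u$ itself is a regular zero for all but finitely many $t$. This argument also covers the trivial group, for which it requires only $|X|\le m$.

In cases (b) and (c), let $T$ be the Taylor polynomial of degree $h-1$ of $z\mapsto\Psi(u+z)$ at $0$. It is equivariant, and $T(0)=0$. For $t>0$, apply Lemma 3.2 to the polynomials $z\mapsto T_i(tz)$, with one $i$ from each orbit of $X$. We obtain $v=v_t\in\Sigma$ such that $T_{gi}(tv)=T_i(tg^{-1}v)=T_i(tv)$ for $g\in H$. Hence
$$T(tv)\in W^H,\qquad T(tv)=O(t),\qquad\rho:=\Psi(u+tv)-T(tv)=O(t^h).$$
Put
$$\theta(z)=\prod_{g\in H,\ g\ne1}\frac{\langle z-gv,\,v-gv\rangle}{|v-gv|^2},\qquad q(z)=-T(tv)-\sum_{g\in H}\theta(g^{-1}z/t)\,g\rho .$$
The polynomial $\theta$ has degree $h-1$. Its coefficients are bounded independently of $t$, because $\Sigma$ is a compact set of free vectors. So $q$ is equivariant and its coefficients are $O(t)$.

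Since $\theta(v)=1$ and $\theta(gv)=0$ for $g\ne1$, we have $q(tv)=-\Psi(u+tv)$. For small $t$, the point $u+tv$ is thus a zero of the perturbed mapping, and it is free for $G$. As $|X|\le kh\le\mu(H)\le m$, the argument for the trivial group makes this zero regular. The claim is proved.

Let $Q\subset U_H$ be compact and let $O\supset Q$ be open in $U$. Consider the loads for which $\Psi$ either has no zero in $Q$ or has a regular zero in $O$. They form an open subset of $C^\ell_G$, which is dense by the claim. Choose countably many pairs $(Q,O)$ such that every $u\in U_H$ lies in sets $Q$ whose $O$ has arbitrarily small diameter. It follows that, for a generic $f$, the mapping $\Psi$ is open at each of its zeros in $U_H$. This holds simultaneously for the finitely many $H,P,X$ considered.

Finally, let such an $f$ also be $G$-transversal, and let $u$ and $I$ be as in the theorem. At the controls $u'$ of Lemma 2.1 ii), the set $I_0(u')$ has exactly $k$ orbits. So the corresponding $\Psi$ is open at $u'$. By Lemma 2.1 i), $I$ is correct at every such $u'$, and therefore at $u$. □

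**Corollary 3.1.** Let $A$ be $C^\infty$, and let $G$ act on $U$ by permuting the coordinates freely. Then, for a generic $f\in C^\ell_G$, formula (2) holds for every $u$ and every $C^1$ cost.

*Proof.* For each subgroup $H$, the space $U$ consists of $\dim U^H$ copies of the regular representation. By Theorem 2.1 i), $k\le\dim U^H$. So either $k=0$ or (a) holds. □

**Remark 3.1.** The bounds (b) and (c) do not depend on $n$, on the number of constraints, or on which irreducible representations occur in $U$. Their constants have not been optimized, and (c) is of qualitative value only. We do not know whether a bound linear in $k$ holds for nonabelian groups.

## 4. INCORRECT CHOICES THAT SURVIVE PERTURBATION

In this section $A=\mathrm{id}$, $I_K=\{1,\dots,k\}\times G$, and $K$ is the nonnegative orthant of $W=\mathbb R^{I_K}$. The group acts by left multiplication on the second index. Thus $x_i=\max(f_i,0)$, and equivariance means $f_{(\alpha,g)}(v)=f_{(\alpha,1)}(g^{-1}v)$.

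**Lemma 4.1.** Let $f(u)=0$ and $N\subset I_K$, and suppose that
$$\{i;\ f_i(v)>0\}\ne N\quad\text{for all }v\text{ near }u. \tag{6}$$
Let $\sigma\in W$ and $e\in U$ be such that $\sigma_i\mathrm Df_i(u)e$ is positive for $i\in N$ and negative for $i\notin N$. Then $\mathrm DJ_I(u)\notin\partial J(u)$ for $I=I_K\setminus N$ and $j=\langle\sigma,x\rangle$.

*Proof.* Since $\mathrm Df_i=0$ almost everywhere on $\{f_i=0\}$, we have $\mathrm DJ(v)=\sum_{f_i(v)>0}\sigma_i\mathrm Df_i(v)$ for almost all $v$. By (6) and [3; Theorem 2.5.1], $\partial J(u)$ lies in the convex hull of the sums $\sum_{i\in N'}\sigma_i\mathrm Df_i(u)$ with $N'\ne N$. In the direction $e$, each of them is strictly smaller than the sum over $N$, which is $\mathrm DJ_I(u)$. □

**Theorem 4.1.** In each of the following cases there is a nonempty open set of loads $f\in C^2_G$ for which, at some $u\in U^G$, a choice splitting $k$ orbits is incorrect.

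i) $G\ne\{1\}$ and its action on $U$ are arbitrary, and $\mu(G)<k\le\dim U^G$.

ii) $G=\mathbb Z_p$ with $p$ prime, $k=\dim U^G$, and $(U^G)^\perp$ is isomorphic to a proper subrepresentation of $(W^G)^\perp$.

iii) $G=\mathbb Z_4$ acts on $U=\mathbb R^4\oplus\mathbb C^6$ by $(a,z)\mapsto(a,\mathrm iz)$, and $k=4$.

*Proof.* In each case we construct an equivariant $f^0$ that maps $U^G$ linearly onto $W^G$. We consider the loads $f\in C^2_G$ for which $f-f^0$ and its first two derivatives have norm less than a small $\varepsilon$ on the closed unit ball.

Such an $f$ has a zero $u\in U^G$ near the origin. If $e\in U^G$ satisfies $f^0(e)=\mathbf 1$, then $\mathrm Df(u)e$ is positive. We apply Lemma 4.1 with $\sigma_i=1$ on $N$ and $\sigma_i=-1$ elsewhere. It remains to find a set $N$ that splits all $k$ orbits and satisfies (6).

i) Let $g$ attain $\mu(G)$, and put $V=\operatorname{Range}(\mathrm{id}-g^{-1})$. This space is orthogonal to $U^G$. Since $k>\dim V$, there are $l_1,\dots,l_k\in V$ whose convex hull contains the unit ball of $V$. With orthonormal $e_1,\dots,e_k\in U^G$, put
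$$f^0_{(\alpha,\gamma)}(v)=\langle e_\alpha+l_\alpha,\gamma^{-1}v\rangle,\qquad N=\{1,\dots,k\}\times\{1\}.$$
Given $v$ in the unit ball, let $z=v-g^{-1}v$, and choose $\alpha$ with $\langle l_\alpha,z\rangle\le-|z|$. Then
$$f_{(\alpha,1)}(v)-f_{(\alpha,g)}(v)=f_{(\alpha,1)}(v)-f_{(\alpha,1)}(g^{-1}v)\le(\varepsilon-1)|z|\le0 .$$
This excludes $f_{(\alpha,1)}(v)>0\ge f_{(\alpha,g)}(v)$, and (6) follows.

In the other two cases we take $N=\{i;y_i>0\}$ for a vector $y\perp W^G$ with no zero coordinate. This set splits all orbits. If $\{i;f_i(v)>0\}=N$, then $f(v)\ne0$ and all products $y_if_i(v)$ are nonnegative, so
$$\langle y,f(v)\rangle\ge\min_i|y_i|\cdot|f(v)|>0. \tag{7}$$

ii) Some nontrivial irreducible representation occurs fewer than $k$ times in $U$. One copy of it in $W$ is generated by the vector $y_{(\alpha,g)}=\cos(2\pi\nu g/p)$, for a suitable $\nu\not\equiv0\pmod p$. No coordinate of $y$ vanishes, since $4\nmid p$. We may identify $U$ with an invariant subspace of $W$ that contains $W^G$ and is orthogonal to $y$. Let $f^0$ be the inclusion. Then $|f(v)-(v-u)|\le\varepsilon|v-u|$, whence
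$$\langle y,f(v)\rangle\le\varepsilon|y|\,|v-u|,\qquad|f(v)|\ge(1-\varepsilon)|v-u|.$$
For small $\varepsilon$ this excludes (7).

iii) Here $W=W^G\oplus W_1\oplus W_2$, where the generator acts as $\mathrm i$ on $W_1\cong\mathbb C^4$ and as $-1$ on $W_2\cong\mathbb R^4$. Let $y_{(\alpha,g)}=(-1)^g$, so that $y\in W_2$ and $|y|=4$. Identify $W_2\cap y^\perp$ with $\mathbb R^3$, and $U$ with $W^G\oplus W_1\oplus\mathbb C^2$. We use the Hopf map in the form
$$\eta(\zeta)=\operatorname{Re}\big(\zeta_1^2-\zeta_2^2,\ \mathrm i(\zeta_1^2+\zeta_2^2),\ 2\zeta_1\zeta_2\big),$$
known from the study of the level of $\mathbb{RP}^3$ (cf. [11]). Clearly $\eta(\mathrm i\zeta)=-\eta(\zeta)$. The squares of the three complex entries sum to $0$, and their squared moduli sum to $2|\zeta|^4$. Hence $|\eta(\zeta)|=|\zeta|^2$. Put
$$f^0(a,z,\zeta)=a+z+\eta(\zeta),\qquad\varrho^2=|z|^2+|\zeta|^2.$$

The components $f^{(1)},f^{(2)}$ of $f$ in $W_1,W_2$ vanish on $U^G$. Equivariance under the square of the generator makes $f^{(2)}$ even in $(z,\zeta)$. By Taylor's formula, on the unit ball,
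$$|f^{(1)}-z|\le\varepsilon\varrho,\qquad|f^{(2)}-\eta(\zeta)|\le\varepsilon\varrho^2 .$$
Let $\varepsilon<1/16$. If $|z|\ge\varrho/2$, the first estimate gives $|f|\ge\varrho^2/4$. Otherwise $|\zeta|^2\ge3\varrho^2/4$, and the second gives the same bound. Since $\eta(\zeta)\perp y$, we obtain
$$\langle y,f\rangle\le4\varepsilon\varrho^2\le16\varepsilon|f|,$$
which excludes (7). □

**Remark 4.1.** Case ii) realizes every possible value of $\mu(G)$ below $k(p-1)$; for odd $p$ these values are even. So the bound in Theorem 2.1 ii) is sharp. For $p=2$ and $p=3$ there is only one nontrivial irreducible representation, and case ii) covers every action with $p\dim U^G>m$. For these two groups, the condition of Corollary 2.1 is therefore necessary and sufficient for (2) to hold generically in all problems with smooth $A$.

In case iii) we have $\mu(G)=12=k(|G|-1)$, and there are exactly $m=16$ semi-active indices. So the assumption of prime order cannot be dropped from Theorem 2.1 ii) or from Corollary 2.1.

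**Remark 4.2.** The costs used in Theorem 4.1 are not invariant. For a mirror symmetry $G=\{1,g\}$ with $\mu(G)\ge1$, an invariant cost fails as well. In case i), choose $e\in V$ with all $\langle l_\alpha,e\rangle\neq0$, and put $\sigma_{(\alpha,1)}=\sigma_{(\alpha,g)}=\operatorname{sign}\langle l_\alpha,e\rangle$. Since $ge=-e$, Lemma 4.1 applies for small $\varepsilon$.
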